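\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\loss}{\mathcal{L}}
\title{Tabular policy gradient with a biased critic under arbitrary clocks:
convergence and exponential worst-case amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asynchronous approximate policy gradient (A2PG), in its projected and
natural tabular forms, for a finite discounted Markov decision process with one
agent per state. A critic supplies the action values of the current policy, up
to martingale noise and a bias that is asymptotically at most $\epsilon$. The
schedule may depend on the past and need only activate each agent infinitely
often. Delays must vanish on the scale of the step-sizes. We prove that the
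limiting loss is almost surely at most $K\epsilon$, where $K$ depends only on the
discount factor $\gamma$ and the numbers of states and actions. In particular,
the costs converge to the optimum when the bias vanishes. We then determine the
order of $\log K$. For $d$ states, two actions per state and $\gamma\ge2/3$, the
best constant is $H^{\Theta(d)}$, where $H=1/(1-\gamma)$. With balanced clocks the
natural form has $K\le 2H^2$. For large $H$, the lower bound holds with a critic
that is exact except for a constant error in two entries. Finally, if
$\gamma>1/2$, amplification exponential in $d$ is unavoidable for every learning
rule in which each agent sees only its own critic and does not know $\epsilon$.
\end{abstract}

\section{Introduction}
Large reinforcement learning systems update their components at different times,
using estimates produced by a function approximator. The errors in these
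estimates are biased and do not disappear with training. Ramaswamy, Bhatnagar and
Quevedo \cite{RBQ} developed a stochastic approximation framework for this
situation. They applied it to asynchronous approximate value iteration (A2VI) and
policy gradient (A2PG), viewed as two instances of one recursion. For A2PG they
outline convergence to a neighborhood of a local minimizer, under conditions that
balance the clocks of the agents. They do not quantify this neighborhood.

For value iteration, balance is not needed. Let $\gamma$ be the discount factor,
$H=1/(1-\gamma)$, and $\epsilon$ the asymptotic bound on the bias. The standard
max-norm argument \cite{Tsitsiklis,BT} bounds the limiting loss of the greedy
policy by $2\gamma H^2\epsilon$, whatever the clocks. We ask what holds in policy
space. \textbf{We show that tabular A2PG also tolerates arbitrary clocks, but that
in the worst case it multiplies the bias by a power of $H$ whose exponent grows
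linearly with the number of agents.}

\subsection{Motivation, relevant literature and our contributions}
A learner often has little control over how frequently each state is updated. In
on-policy learning, for example, these frequencies change with the policy.
Analyses by the o.d.e.\ method nevertheless require balanced clocks
\cite{Borkar,KB,RBQ,YWS}, or a minimum share of updates for each agent \cite{PL}.
Error bounds polynomial in $H$ are known for approximate policy iteration and for
natural and mirror descent policy gradients, when all states are updated together
\cite{BT,AKLM,Xiao}.

The closest result for arbitrary clocks is due to Laroche and Tachet des Combes
\cite{LT}. They allow arbitrary weights on the states, but use exact action
values, so that every update improves the policy. Noise and bias both destroy
this monotonicity. Our contributions are as follows. The \emph{gain} of an
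algorithm is the worst-case ratio of its limiting loss to $\epsilon$.
\begin{enumerate}
\item Projected and natural tabular A2PG have finite gain under every schedule
that activates each agent infinitely often (Theorem~\ref{thm:upper}). Martingale
noise and asymptotically negligible delays are allowed. To our knowledge this is
new even for $\epsilon=0$, where it is a policy gradient counterpart of
Tsitsiklis's theorem on Q-learning with arbitrary clocks \cite{Tsitsiklis}.
\item With $d$ states, two actions per state and $\gamma\ge2/3$, the gain lies
between $H^{cd}$ and $2dH^d$ for an absolute constant $c>0$
(Corollary~\ref{cor}). For large $H$, the lower bound uses no noise, no delays and
only two erroneous critic entries, whose errors are constant
(Theorem~\ref{thm:lower}).
\item No change of the update rule removes exponential growth in $d$ when
$\gamma>1/2$, as long as each agent sees only its own critic and does not know
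$\epsilon$ (Theorem~\ref{thm:all}).
\item Small steps can be much less robust than greedy ones. With two actions and
no noise or delays, asynchronous greedy policy iteration has gain at most
$2^{d+1}H^2$ (Proposition~\ref{prop:greedy}). This contrasts with the synchronous
setting, where conservative updates improve the guarantees \cite{KL}.
\end{enumerate}

Some of the ideas have precedents. Balcan, Blum and Mansour \cite{BBM} showed that
small perturbations can accumulate along improvement dynamics in potential games.
The induction in Lemma~\ref{lem:rise} resembles the one used for products of
projections in arbitrary order \cite{Meshulam}. Noise is removed with an auxiliary
sequence, as in \cite{Tsitsiklis}. The cycling examples of Williams and Baird
\cite{WB} have a different cause from ours: their value estimates lag far behind
the policy, whereas our critic is accurate at all times.

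\subsection{Policy gradient with one agent per state}
Agent $i\in\{1,\dots,d\}$ controls the action distribution
$\pi_n(i)=\sigma(\theta_n(i))$ at state $i$. It runs
\begin{equation}\label{eq:a2pg}
\begin{split}
\theta_{n+1}(i)&=\Pi\Big[\theta_n(i)-\alpha_n(i)\big(Q^{\hat\pi^i_n}(i,\cdot)
+\epsilon_n(i)+M_{n+1}(i)\big)\Big],\\
\alpha_n(i)&=a(\nu(n,i))\,I(i\in Y_n)\,w_n(i).
\end{split}
\end{equation}
Here $Y_n$ is the set of active agents, and $\nu(n,i)$ counts the activations of
agent $i$ before time $n$. The policy $\hat\pi_n^i$ has components
$\pi_{n-\tau_{ji}(n)}(j)$, where $0\le\tau_{ji}(n)\le n$ is a delay. The action
values of a policy $\pi$ are $Q^\pi$. The vectors $\epsilon_n(i)$ and $M_{n+1}(i)$
are the bias and the noise. We treat two forms of \eqref{eq:a2pg}.
\begin{itemize}
\item[(P)] \emph{Projected gradient} \cite{Sutton,AKLM}. The parameter lies in the
simplex, $\Pi$ is the Euclidean projection onto it, and $\sigma$ is the identity.
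The weight $w_n(i)$ is the discounted number of visits to $i$ under
$\hat\pi^i_n$, from a fixed initial distribution $\mu$ of full support. Thus
$\mu(i)\le w_n(i)\le H$.
\item[(N)] \emph{Natural gradient} \cite{Kakade,AKLM}. Here $\Pi$ is the identity,
$\sigma$ is the softmax map, and $w_n(i)=1$.
\end{itemize}

\subsection{Organization}
Sections~\ref{sec:def} and \ref{sec:ass} contain the notation and assumptions.
Section~\ref{sec:conv} proves the upper bound and Section~\ref{sec:amp} the lower
bound. Section~\ref{sec:other} treats general learning rules and combines the
bounds. Section~\ref{sec:end} concludes.

\section{Definitions and notations}\label{sec:def}
\begin{itemize}
\item[] \textbf{[MDP]} State $i$ has a finite action set $U_i$ with
$2\le|U_i|\le m$, real costs $c(i,u)$ and transition probabilities $P(j|i,u)$. We
assume $0<\gamma<1$ and put $N=\sum_i\binom{|U_i|}{2}$.
\item[] \textbf{[Values]} For a stationary randomized policy $\pi$,
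\[
Q^\pi(i,u)=c(i,u)+\gamma\sum_jP(j|i,u)J^\pi(j),\qquad
J^\pi(i)=\sum_u\pi(i,u)Q^\pi(i,u).
\]
Both are Lipschitz in $\pi$. For any two policies,
\begin{equation}\label{eq:QJ}
Q^{\pi'}(i,u)-Q^\pi(i,u)\le\gamma\max_j\big(J^{\pi'}(j)-J^\pi(j)\big).
\end{equation}
\item[] \textbf{[Loss]} The optimal values are $J^*$ and $Q^*$, and $u_i^*$ is an
optimal action at $i$. The loss of $\pi$ is $\loss(\pi)=\|J^\pi-J^*\|_\infty$.
\item[] \textbf{[Two actions]} If every $U_i=\{0,1\}$, we identify $\pi$ with the
vector $p(i)=\pi(i,1)$ and write $\Delta(i)=Q^\pi(i,1)-Q^\pi(i,0)$.
\item[] \textbf{[Gain]} $K(d,\gamma)$ is the least $K$ such that
$\limsup_n\loss(\pi_n)\le K\epsilon$ a.s., for all two-action MDPs with $d$ states
and all runs satisfying (A1)--(A5) below. Each of (P) and (N) has its own gain.
Our bounds on $K(d,\gamma)$ apply to both.
\end{itemize}

\section{Assumptions for the convergence analysis}\label{sec:ass}
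The variables $\theta_n,Y_n,\tau_{ji}(n),\epsilon_n,M_n$ are adapted to a
filtration $\{\mathcal F_n\}$. In particular, the schedule and the bias may depend
on the whole past.
\begin{itemize}
\item[\bf(A1)] $\limsup_n\|\epsilon_n\|_\infty\le\epsilon$ a.s., for a constant
$\epsilon\ge0$.
\item[\bf(A2)] $a(n)>0$, $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
\item[\bf(A3)] Almost surely, every agent is active infinitely often.
\item[\bf(A4)] For all $i,j$, almost surely $n-\tau_{ji}(n)\to\infty$ and
$\sum_{r=n-\tau_{ji}(n)}^{n-1}\alpha_r(j)\to0$.
\item[\bf(A5)] $E[M_{n+1}|\mathcal F_n]=0$ and
$E[\|M_{n+1}\|^2|\mathcal F_n]\le C_M$, for a constant $C_M$.
\end{itemize}
By (A2) and (A3), $\sum_n\alpha_n(i)=\infty$ and $\sum_n\alpha_n(i)^2<\infty$ a.s.
Bounded delays satisfy (A4). No assumption compares the clocks of different
agents.

\subsection*{Overview of the analysis}
An agent can make the policy worse only by misranking two actions whose values are
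close. We bound the total deterioration over a time interval by induction on the
number of pairs of actions that could be ranked both ways during it. The length
of the interval does not enter, which is why the clocks may be arbitrary. Noise
and delays are then converted into a vanishing addition to the bias.

\section{Convergence analysis}\label{sec:conv}
\subsection{Analysis with no noise and no delays}
A \emph{noise-free run} of (P) or (N) is a sequence
\begin{equation}\label{eq:free}
z_{n+1}(i)=\Pi\big[z_n(i)-\alpha_n(i)\hat Q_n(i,\cdot)\big],\qquad
\rho_n(i)=\sigma(z_n(i)),
\end{equation}
with $0\le\alpha_n(i)\to0$, $\sum_n\alpha_n(i)=\infty$ and
$\limsup_n\|\hat Q_n-Q^{\rho_n}\|_\infty\le\epsilon$. Write $Q_n=Q^{\rho_n}$ and
$J_n=J^{\rho_n}$. Fix $\delta>2\epsilon$ and $\zeta>0$. After discarding finitely
many terms, we have
\begin{equation}\label{eq:late}
2\sup_n\|\hat Q_n-Q_n\|_\infty<\delta,\qquad
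\sup_n\|J_{n+1}-J_n\|_\infty\le\zeta .
\end{equation}

For distinct $u,v\in U_i$, call the link $u\to v$ \emph{admissible at time $n$} if
\[
Q_n(i,v)\le Q_n(i,u)+\delta .
\]
At each time, at least one of $u\to v$ and $v\to u$ is admissible. Say that
\emph{$u$ leads to $v$ in $[s,t]$} if there are actions $u=u_0,\dots,u_l=v$ and
times $s\le r_1\le\dots\le r_l\le t$ such that $u_{j-1}\to u_j$ is admissible at
$r_j$. We allow $l=0$. By deleting loops we may always take $l\le m-1$.

\begin{lemma}\label{lem:transport}
(a) For $s\le t$, there is a coupling of $\rho_s(i)$ and $\rho_t(i)$ supported on
pairs $(u,v)$ such that $u$ leads to $v$ in $[s,t]$.

(b) Let $\emptyset\ne W\subseteq U_i$. If from some time on no link from $W$ to
$U_i\setminus W$ is admissible, then $\rho_n(i,W)\to1$.
\end{lemma}
\begin{proof}
Suppress $i$. If $\alpha_n=0$, nothing changes. Otherwise there is a normalizing
constant $\lambda_n$ such that
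\[
\rho_{n+1}(u)=\big(\rho_n(u)+\alpha_n(\lambda_n-\hat Q_n(u))\big)^+
\quad\text{or}\quad
\rho_{n+1}(u)=\rho_n(u)e^{\alpha_n(\lambda_n-\hat Q_n(u))},
\]
for (P) and (N) respectively. If $u$ loses mass and $v$ gains mass, then
$\hat Q_n(v)<\lambda_n<\hat Q_n(u)$, so $u\to v$ is admissible by \eqref{eq:late}.
One step can therefore be realized by moving mass along admissible links.
Composing these steps proves (a).

In (b), there is $\kappa>0$ such that eventually
$\hat Q_n(v)\ge\hat Q_n(u)+2\kappa$ for all $u\in W$ and $v\notin W$. For (N), this
gives $\rho_n(v)/\rho_n(u)\to0$. For (P), if
$\lambda_n\ge\max_{u\in W}\hat Q_n(u)+\kappa$, then each action in $W$ gains at
least $\kappa\alpha_n$. Otherwise each $v\notin W$ loses at least
$\min\{\rho_n(v),\kappa\alpha_n\}$. In both cases the mass $y_n$ outside $W$
satisfies $y_{n+1}\le(y_n-\kappa\alpha_n)^+$, so $y_n\to0$.
\end{proof}

A pair $\{u,v\}\subseteq U_i$ is \emph{two-way} in a time interval if each of its
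two links is admissible at some time of that interval. Counting over all states,
there are at most $N$ such pairs. Define
\begin{equation}\label{eq:D}
D_0=0,\qquad D_k=(m-1)H\big(\delta+\gamma\zeta+\gamma D_{k-1}\big).
\end{equation}

\begin{lemma}\label{lem:rise}
Let $\mathcal I$ be a finite time interval with at most $k$ two-way pairs, and let
$s\le t$ belong to $\mathcal I$. If $u$ leads to $v$ in $[s,t]$ at state $i$, then
\begin{equation}\label{eq:chain}
Q_t(i,v)\le\max_{s\le r\le t}Q_r(i,u)+(1-\gamma)D_k .
\end{equation}
Moreover, $J_t(i)-J_s(i)\le D_k$ for every $i$.
\end{lemma}
\begin{proof}
We first show that \eqref{eq:chain} implies the second assertion, for the same
$k$. Let $D$ be the maximum of $J_t(i)-J_s(i)$ over all $i$ and all $s\le t$ in
$\mathcal I$. By \eqref{eq:QJ} and \eqref{eq:chain},
\[
Q_t(i,v)\le Q_s(i,u)+\gamma D+(1-\gamma)D_k .
\]
Averaging over the coupling of Lemma~\ref{lem:transport}(a) gives
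$J_t(i)-J_s(i)\le\gamma D+(1-\gamma)D_k$. Hence $D\le D_k$.

We prove \eqref{eq:chain} by induction on $k$. Let $u=u_0,\dots,u_l=v$ be a chain
with $l\le m-1$. If $k=0$, the reverse of each of its links is inadmissible
throughout $\mathcal I$. So $Q_t(i,u_j)<Q_t(i,u_{j-1})$ for each $j$, and
\eqref{eq:chain} holds.

Let $k\ge1$. Choose the times of the chain as late as possible: put $r_{l+1}=t$
and, for $j=l,\dots,1$, let $r_j$ be the last time in $[s,r_{j+1}]$ at which
$u_{j-1}\to u_j$ is admissible. These times exist, since they are at least the
original ones.

Suppose $r_j<r_{j+1}$. On $[r_j+1,r_{j+1}]$ the link $u_{j-1}\to u_j$ is
inadmissible, so its reverse is admissible. The pair $\{u_{j-1},u_j\}$ is thus
two-way in $\mathcal I$ but not in $[r_j+1,r_{j+1}]$. The induction hypothesis
applies to this smaller interval. With \eqref{eq:late}, it gives
$J_{r_{j+1}}-J_{r_j}\le\zeta+D_{k-1}$ at every state. This also holds trivially
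when $r_j=r_{j+1}$. By \eqref{eq:QJ} and admissibility at $r_j$,
\[
Q_{r_{j+1}}(i,u_j)\le Q_{r_j}(i,u_{j-1})+\delta+\gamma(\zeta+D_{k-1}).
\]
Summing over $j$ yields $Q_t(i,v)\le Q_{r_1}(i,u)+(1-\gamma)D_k$.
\end{proof}

\begin{lemma}\label{lem:det}
Every noise-free run satisfies $\limsup_n\loss(\rho_n)\le\bar K\epsilon$, where
\[
\bar K=2(m-1)H\sum_{k=0}^{N-1}\big((m-1)\gamma H\big)^k .
\]
\end{lemma}
\begin{proof}
Fix $i$ and $s$. The set of actions to which $u_i^*$ leads in $[s,t]$ increases
with $t$, so it equals a fixed set $W$ for all large $t$. From then on no link
leaving $W$ is admissible. Lemma~\ref{lem:transport}(b) gives $\rho_t(i,W)\to1$.
Apply \eqref{eq:chain} with $k=N$ to each $v\in W$, and then \eqref{eq:QJ}:
\begin{align*}
\limsup_tJ_t(i)&\le\sup_{r\ge s}Q_r(i,u_i^*)+(1-\gamma)D_N\\
&\le J^*(i)+\gamma\sup_{r\ge s}\loss(\rho_r)+(1-\gamma)D_N .
\end{align*}
Let $s\to\infty$ and maximize over $i$. The loss is bounded, so
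$\limsup_n\loss(\rho_n)\le D_N$. Finally, let $\delta\downarrow2\epsilon$ and
$\zeta\downarrow0$ in \eqref{eq:D}.
\end{proof}

\subsection{Extension to noise and delays}
\begin{lemma}\label{lem:denoise}
Under (A1)--(A5), there is almost surely a noise-free run with the same steps
$\alpha_n(i)$ as \eqref{eq:a2pg} such that $\pi_n-\rho_n\to0$.
\end{lemma}
\begin{proof}
Define $z_n$ by \eqref{eq:free}, with $z_0=\theta_0$ and
\[
\hat Q_n(i,\cdot)=Q^{\hat\pi_n^i}(i,\cdot)+\epsilon_n(i)+z_n(i)-\theta_n(i).
\]
Fix $i$, and put $e_n=\theta_n(i)-z_n(i)$ and $\alpha_n=\alpha_n(i)$. Since $\Pi$
is nonexpansive, $\|e_{n+1}\|\le\|(1-\alpha_n)e_n-\alpha_nM_{n+1}(i)\|$. By (A5),
\[
E\big[\|e_{n+1}\|^2\,\big|\,\mathcal F_n\big]
\le(1+\alpha_n^2)\|e_n\|^2+C_M\alpha_n^2-2\alpha_n\|e_n\|^2 .
\]
As $\sum\alpha_n^2<\infty$, the almost supermartingale theorem of Robbins and
Siegmund \cite{RS} shows that a.s.\ $\|e_n\|^2$ converges and
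$\sum\alpha_n\|e_n\|^2<\infty$. Since $\sum\alpha_n=\infty$, we get $e_n\to0$. The
map $\sigma$ is Lipschitz, so $\pi_n-\rho_n\to0$.

In particular $\hat Q_n$ is bounded along the sample path. Hence
$\rho_{n+1}(j)-\rho_n(j)=O(\alpha_n(j))$, and (A4) gives
$\rho_{n-\tau_{ji}(n)}(j)-\rho_n(j)\to0$. It follows that
$\hat\pi^i_n-\rho_n\to0$. With (A1), this proves
$\limsup_n\|\hat Q_n-Q^{\rho_n}\|_\infty\le\epsilon$.
\end{proof}

Lemmas~\ref{lem:det} and \ref{lem:denoise} prove our first main result.

\begin{theorem}\label{thm:upper}
Under (A1)--(A5), both forms of \eqref{eq:a2pg} satisfy
\[
\limsup_{n\to\infty}\loss(\pi_n)\le
2\epsilon\,(m-1)H\sum_{k=0}^{N-1}\big((m-1)\gamma H\big)^k\quad\text{a.s.}
\]
If $\epsilon=0$, then $J^{\pi_n}\to J^*$ a.s. For two actions per state,
\[
K(d,\gamma)\le2H\sum_{k=0}^{d-1}(\gamma H)^k .
\]
\end{theorem}

\subsection{Balanced clocks}
For comparison, we record the effect of balance. Given $h>0$, let $n_h$ be the
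first index after $n$ with $\sum_{r=n}^{n_h-1}\alpha_r(1)\ge h$. Call the clocks
\emph{balanced} if a.s.\ $\sum_{r=n}^{n_h-1}\alpha_r(i)\to h$ as $n\to\infty$, for
all $h$ and $i$. This says that all agents move at the same speed in the limiting
dynamics, as in \cite{Borkar,RBQ}. The next proof adapts the regret argument of
\cite{EKM}.

\begin{proposition}\label{prop:balanced}
Under (A1)--(A5) and with balanced clocks, form (N) satisfies
$\limsup_n\loss(\pi_n)\le2H^2\epsilon$ a.s., for any numbers of states and actions.
\end{proposition}
\begin{proof}
Use the run of Lemma~\ref{lem:denoise}. Put $s_n=\sum_{r<n}\alpha_r(1)$, and let
$\bar J_n,\bar Q_n$ be the averages of $J_r,Q_r$ over $r<n$ with weights
$\alpha_r(1)/s_n$. On a late window $[n,n_h]$ the values vary by $O(h)$. Since $h$
is arbitrary, balance implies that replacing the weights by $\alpha_r(i)/s_n$
changes these averages by $o(1)$. Therefore
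\begin{equation}\label{eq:avg}
\big|z_n(i,u)/s_n+\bar Q_n(i,u)\big|\le\epsilon+o(1).
\end{equation}
The increments of $\Phi_n=\log\sum_ue^{z_n(i,u)}$ are
$-\alpha_n(i)\sum_u\rho_n(i,u)\hat Q_n(i,u)+O(\alpha_n(i)^2)$. So
$-\Phi_n/s_n\ge\bar J_n(i)-\epsilon-o(1)$. As $\Phi_n\ge z_n(i,u_i^*)$, we obtain
\[
\bar J_n(i)\le\bar Q_n(i,u_i^*)+2\epsilon+o(1)
\le J^*(i)+\gamma\|\bar J_n-J^*\|_\infty+2\epsilon+o(1).
\]
Hence $\limsup_n\|\bar J_n-J^*\|_\infty\le2H\epsilon$. Suppose that
$Q^*(i,u)-J^*(i)>2H\epsilon=2\epsilon+2\gamma H\epsilon$. Since $\bar Q_n\ge Q^*$,
\eqref{eq:avg} gives $z_n(i,u)-z_n(i,u_i^*)\to-\infty$. Every limit policy thus
uses only actions with $Q^*(i,u)-J^*(i)\le2H\epsilon$, and has loss at most
$2H^2\epsilon$.
\end{proof}

\section{Amplification analysis}\label{sec:amp}
We now show that an exponent linear in $d$ is necessary. Throughout this section
there are two actions, no noise and no delays. The critic adds a constant $b(i)$
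to $Q^\pi(i,1)$ and is otherwise exact. Put $\hat\Delta(i)=\Delta(i)+b(i)$. An
update of (P) subtracts $\alpha_n(i)\hat\Delta(i)/2$ from $p(i)$ and truncates to
$[0,1]$. An update of (N) subtracts $\alpha_n(i)\hat\Delta(i)$ from the log-odds
of $p(i)$.

\subsection{Pumps}
A \emph{move} of agent $i$ changes $p(i)$ alone, along a closed segment of positive
length. It may go up if $\hat\Delta(i)<0$ on the whole segment, and down if
$\hat\Delta(i)>0$ on the whole segment. A \emph{pump of height $R>0$} is an MDP
with a bias $b$ and an output state $o$, such that:
\begin{enumerate}
\item Action $0$ costs nothing at every state, and there is a cost-free absorbing
state $\dagger$. In particular, $J=0$ at the policy $p=0$, and $J^*\le0$.
\item The bias vanishes except at two states, where $|b|\le1$.
\item There is a finite sequence of moves, the \emph{tour}, from $p=0$ back to
$p=0$. Every agent except $\dagger$ takes part in it, and $J(o)\ge R$ at the end of
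some move.
\end{enumerate}

\begin{lemma}\label{lem:seed}
There is a pump of height $1$ with three states.
\end{lemma}
\begin{proof}
The states are $X$, $X'$ and $\dagger$. Action $0$ leads to $\dagger$. Action $1$
leads from $X$ to $X'$ at cost $1$, and from $X'$ to $X$ at cost $-1$. Take
$b(X)=\gamma/2-1$ and $b(X')=1-\gamma/2$. Then
\[
\hat\Delta(X)=\gamma\big(J(X')+\tfrac12\big),\qquad
\hat\Delta(X')=\gamma\big(J(X)-\tfrac12\big).
\]
If $p(X)=0$, then $J(X)=0$. If $p(X)=1$, then
\[
J(X)=\frac{1-\gamma p(X')}{1-\gamma^2p(X')}\ge\frac1{1+\gamma}>\frac12 .
\]
Likewise $J(X')=0$ if $p(X')=0$, and $J(X')<-1/2$ if $p(X')=1$. So
$(p(X),p(X'))$ has the tour $(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0)$. At $(1,0)$ we
have $J(X)=1$.
\end{proof}

\subsection{Increasing the height}
The next construction consists of three loops of states. Each loop holds a cost
level, which is determined by the mixed actions of its agents. Two loops hold the
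common level while the third is detached and its mixed actions are reset. A
difference $g$ between the two levels can persuade an agent of the third loop to
accept a one-step cost of order $g$. Once that loop is closed again, this cost is
paid about $H$ times.

\begin{lemma}\label{lem:ratchet}
Let $k\ge1$ and $\gamma^4H\ge12k$. By adding $3k+9$ states, all with an exact
critic, a pump of height $R$ can be extended to a pump of height
\[
\frac\gamma8\Big(\frac{\gamma^4H}{12k}\Big)^kR .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the MDP.} Put $\beta=\gamma^4$ and $\eta=\gamma(1-\gamma)R/2$. Define
\[
\omega_0=\frac{\eta}{1-\beta},\qquad
\omega_l=\frac{\beta\,\omega_{l-1}}{3k(1-\beta)},\qquad
g_l=\frac{\gamma^2\omega_{l-1}}3\qquad(1\le l\le k).
\]
Since $1-\beta\le4/H$, the $\omega_l$ are nondecreasing, and $\omega_k$ is at least
the claimed height. For $j\in\mathbb Z/3\mathbb Z$, \emph{loop $j$} has states
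$S_j,T_{j,1},\dots,T_{j,k},F_j,G_j$. Their transitions are as follows, and all
costs not mentioned are zero.
\begin{itemize}
\item At $S_j$, either action leads with probability $\gamma$ to a uniformly chosen
$T_{j,l}$. With the remaining probability, action $0$ leads to the old output $o$
and action $1$ leads to $\dagger$. Action $1$ costs $\eta$.
\item At $T_{j,l}$, action $0$ leads to $F_j$. Action $1$ leads to $G_j$ and costs
$g_l$.
\item At $F_j$ and $G_j$, action $0$ leads to $S_j$. Action $1$ leads from $F_j$ to
$S_{j+1}$ and from $G_j$ to $S_{j+2}$.
\end{itemize}
No old state leads to a new one, so the old tour is always available.

Loop $j$ is \emph{closed} if $p(F_j)=p(G_j)=0$, and \emph{open} if both equal $1$.
Its \emph{digits} are $x_{j,0}=p(S_j)$ and $x_{j,l}=p(T_{j,l})$, and its
\emph{level} is $\ell_j=\sum_{l=0}^k\omega_lx_{j,l}$. When the old pump is at $p=0$,
\begin{equation}\label{eq:level}
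J(S_j)=(1-\beta)\ell_j+\beta\sum_{j'}q_{jj'}J(S_{j'}).
\end{equation}
Here $q_{jj'}$ is the probability of reaching $S_{j'}$ in two steps from a
uniformly chosen $T_{j,l}$. In particular, a closed loop has $J(S_j)=\ell_j$.

\medskip
\emph{Step 2: four operations.} Each of the following is achieved by finitely many
moves. It begins and ends with the old pump at $p=0$, and has no other net effect.

(O1) \emph{The digit $x_{j,0}$ can be set to any value.} Indeed,
$\Delta(S_j)=\gamma(1-\gamma)(R/2-J(o))$. This is positive at the start of the old
tour and negative at its peak. Run the old tour once, and move $S_j$ at the
appropriate point.

(O2) \emph{Any digit of a closed loop can be lowered.} For $l\ge1$ we have
$\Delta(T_{j,l})=g_l>0$. For $l=0$ use (O1).

(O3) \emph{Suppose that all three levels are equal, the loops other than $j$ are
closed, and $0<x_{j,0}<1$. Then loop $j$ can be opened or closed.} Let $\ell$ be
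the common level. Perturb $x_{j,0}$ by (O1). By \eqref{eq:level},
\[
\Delta(F_j)=\Delta(G_j)=\gamma\big(\ell-J(S_j)\big)
=\frac{\gamma(1-\beta)(\ell-\ell_j)}{1-\beta q_{jj}} .
\]
The sign is set by the perturbation and does not depend on $p(F_j)$ or $p(G_j)$.
Move these two agents, and then restore $x_{j,0}$.

(O4) \emph{Suppose that loop $j$ is open and the others are closed. For $l\ge1$,
the digit $x_{j,l}$ can be raised if $\ell_{j+1}-\ell_{j+2}>\omega_{l-1}/3$, and
lowered if $\ell_{j+1}=\ell_{j+2}$.} This follows from
$\Delta(T_{j,l})=g_l-\gamma^2(\ell_{j+1}-\ell_{j+2})$.

\medskip
\emph{Step 3: reachability.} For $0\le l\le k$, let $\mathcal C_l$ consist of the
configurations in which all loops are closed, the three levels are equal, and
every digit of index less than $l$ lies in $(1/2,1)$. We claim that \emph{two
members of $\mathcal C_l$ that agree in all digits of index greater than $l$ can be
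reached from each other.} For $l=0$ this is (O1). Let $l\ge1$, and assume the claim
for $l-1$.

First suppose that $x,x'\in\mathcal C_l$ differ only in digits $0,\dots,l$ of one
loop $j$. Starting from $x$, proceed as follows.
\begin{enumerate}
\item Open loop $j$ by (O3).
\item Lower $x_{j+2,l-1}$ by $1/2$, using (O2). Now
$\ell_{j+1}-\ell_{j+2}=\omega_{l-1}/2$. Since the weights are nondecreasing, (O4)
lets us raise digits $1,\dots,l$ of loop $j$ to $1$.
\item Lower $x_{j+1,l-1}$ by $1/2$, so that $\ell_{j+1}=\ell_{j+2}$ again. By (O1)
and (O4), digits $0,\dots,l$ of loop $j$ can now be given any values. Give them
their values in $x'$, except that digit $l-1$ is set $1/2$ lower.
\item The three levels are again equal, and $0<x_{j,0}<1$. Close loop $j$ by (O3).
\end{enumerate}
The result is $x'$ with all three digits of index $l-1$ reduced by $1/2$. Both this
configuration and $x'$ belong to $\mathcal C_{l-1}$, and they agree above index
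$l-1$. By the induction hypothesis we can reach $x'$.

Now fix the digits above index $l$. By changing one loop at a time, we connect any
two members of $\mathcal C_l$ that have these digits and the same level. The
members with these digits form a convex set, so their levels form an interval.
From any of them, all sufficiently near levels can be reached reversibly within
$\mathcal C_l$: shift the three digits $x_{j,0}$ equally, by (O1). Mutual
reachability is therefore an equivalence relation on this interval whose classes
are open. There is only one class, and the claim follows.

\medskip
\emph{Step 4: the new tour.} The policy $p=0$ lies in $\mathcal C_0$. For
$l=0,\dots,k-1$ in turn, use the claim to set the three digits of index $l$ to
$3/4$. This gives a member of $\mathcal C_{l+1}$. Then use the claim to set the
three digits of index $k$ to $1$. At this point $J(S_1)\ge\omega_k$. Return to
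$p=0$ by (O2). Every agent except $\dagger$ has moved, so we have a pump with
output $S_1$.
\end{proof}

\subsection{The amplification theorem}
It remains to realize a tour by the algorithm. The \emph{local time} of agent $i$
is $s_n(i)=\sum_{r<\nu(n,i)}a(r)$.

\begin{lemma}\label{lem:track}
Take a pump of height $R$, a number $R'<R$, and step-sizes satisfying (A2).
Multiply the costs and the bias by a sufficiently small $\epsilon>0$. For each of
(P) and (N), there are an initial policy and a deterministic schedule, with one
active agent at a time, such that (A3) holds,
\[
\limsup_n\loss(\pi_n)\ge R'\epsilon,\qquad\text{and}\qquad
\sup_{n,i,j}|s_n(i)-s_n(j)|<\infty .
\]
\end{lemma}
\begin{proof}
The tour is finite, so we can choose $\zeta>0$ with the following properties. Each
move is longer than $3\zeta$, and its end points lie in
$\{0,1\}\cup[2\zeta,1-2\zeta]$. Within max-norm distance $\zeta$ of a move, the
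mover's $\hat\Delta$ keeps its sign and is bounded away from zero. Within distance
$\zeta$ of the peak, $J(o)\ge R'$. Scaling by $\epsilon$ preserves all signs. Take
$\epsilon$ so small that no update changes a coordinate of $p$ by more than $\zeta$.

Start at $p\equiv\zeta$ and repeat the tour forever. To execute a move, activate
its agent until its coordinate first comes within $\zeta$ of the end point. The
policy stays within $\zeta$ of the current move, so the coordinate travels in the
correct direction. By (A2) each move is completed, and it takes bounded local time.
For (N), this uses that the log-odds at both ends are bounded. Since $J^*\le0$, the
loss is at least $R'\epsilon$ once in each tour.

To keep the local times together, let $C$ bound the local time that an agent needs
for one tour. Its last move in each tour ends at $0$. If its local time after that
move in tour number $t$ is below $tC$, keep it active until it has gained a further
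local time $C$. Its coordinate stays in $[0,\zeta]$, and its next move is
lengthened by a bounded amount. Between two consecutive such checks, its local time
grows by at most $C$ if it was not behind. If it was behind, the growth lies in
$[C,C']$ for a constant $C'$. Hence its local time is $tC+O(1)$ during tour $t$.
Agents at cost-free absorbing states affect no value, and we activate them after
tour $t$ until their local time is at least $tC$.
\end{proof}

\begin{theorem}\label{thm:lower}
For both forms of A2PG, all $0<\gamma<1$ and all $d\ge15$,
\[
K(d,\gamma)\ge\Big(\frac{\gamma^5H}{96}\Big)^{\lfloor(d-3)/12\rfloor}
\quad\text{and}\quad
K(d,\gamma)\ge\frac\gamma8\Big(\frac{\gamma^4H}{12k}\Big)^k,\quad
k=\lfloor d/3\rfloor-4 .
\]
These bounds hold for any given step-sizes satisfying (A2). They remain true when
the runs are restricted to have no noise, no delays, a critic that is exact except
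for constant errors in two entries, and a deterministic schedule whose local times
differ by bounded amounts.
\end{theorem}
\begin{proof}
Start with the pump of Lemma~\ref{lem:seed}. For the first bound, apply
Lemma~\ref{lem:ratchet} with $k=1$ a total of $\lfloor(d-3)/12\rfloor$ times. For
the second, apply it once with the stated $k$. If the hypothesis of that lemma
fails, the corresponding bound is at most $1$, and Lemma~\ref{lem:seed} suffices.
Add cost-free absorbing states to reach $d$ states, and apply
Lemma~\ref{lem:track}.
\end{proof}

\begin{remark}
If $a(n)=(n+1)^{-\kappa}$ with $1/2<\kappa<1$, bounded differences of local times
imply $\nu(n,i)/n\to1/d$. Equal long-run update frequencies therefore cannot replace
balance in Proposition~\ref{prop:balanced}.
\end{remark}

\begin{remark}
The loss can be made permanent at the price of doubling the MDP. Take two disjoint
copies of a pump. Leave one at its peak while the other makes a full tour from peak
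to peak, and alternate. Then $\liminf_n\loss(\pi_n)\ge R'\epsilon$.
\end{remark}

\section{General learning rules}\label{sec:other}
A \emph{local actor} gives each agent $i$ a rule for resetting $p(i)$ at its
activations. The rule may use private randomness and all the critic outputs
$Q^{\pi_n}(i,\cdot)+\epsilon_n(i)$ that the agent has received at its activations.
It may depend on $i$, $d$ and $\gamma$, but not on the costs, the transitions or
$\epsilon$. Momentum, averaging and adaptive step-sizes are all allowed. Its gain
is defined as in Section~\ref{sec:def}, over runs without noise or delays that
satisfy (A1) and (A3). In the next theorem the errors vary with time.

\begin{theorem}\label{thm:all}
Let $d\ge3$ and $k=\lfloor(d-1)/2\rfloor$. The gain of every local actor, and of
both forms of A2PG, is at least $2\sum_{j=0}^{k-1}(2\gamma)^j$.
\end{theorem}
\begin{proof}
We may assume that the gain is finite. Feed agent $i$ a finite list of rational
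pairs, followed by a fixed rational pair $(q_0,q_1)$ with $q_0\ne q_1$, repeated
forever. These are the outputs of an eventually exact critic for an MDP in which
state $i$ has costs $q_0,q_1$ and leads to a cost-free absorbing state. Finite gain
forces $p(i)$ to converge a.s.\ to the cheaper action. There are countably many
such inputs, so almost surely this holds for all of them at once. Both forms of
A2PG have the same property, by (A2).

Fix $0<\delta<2\epsilon$. Put $R_0=0$ and $R_l=2\gamma R_{l-1}+\delta$. Take
$X_0=X_0'=\dagger$ and two states $X_l,X_l'$ for each $1\le l\le k$. If $d$ is even,
add another cost-free absorbing state. At both $X_l$ and $X_l'$, action $0$ leads to
$X_{l-1}$ at no cost, and action $1$ leads to $X'_{l-1}$ at cost
$\gamma R_{l-1}+\delta$. Then $J^*=0$.

Suppose first that we may set an agent to either action whenever its $\Delta$
equals $\delta$. We claim that, from any policy, settings in layers $1,\dots,l$ can
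bring $(J(X_l),J(X_l'))$ to either of $(R_l,0)$ and $(0,R_l)$. This is trivial for
$l=0$. For $l\ge1$, first bring layer $l-1$ to $(R_{l-1},0)$. Both agents of layer
$l$ then have $\Delta=\delta$. Set one of them to action $1$ and the other to action
$0$. Next bring layer $l-1$ to $(0,R_{l-1})$. The first agent now has value $R_l$
and the second has value $0$. This proves the claim.

We now carry out each setting to accuracy $\zeta$. While only one agent is active,
its action values are constant, because they depend only on lower layers. They
differ by $\delta+O(\zeta)$, which is less than $2\epsilon$ for small $\zeta$. So
there is a rational pair within $\epsilon$ of them that favors the desired action.
Feed this pair to the agent at least once, and until its policy is within $\zeta$ of
that action. By the first paragraph, this takes finite time a.s.

Repeat the procedure for layer $k$ forever, activating the absorbing states once in
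each repetition. Then (A1) and (A3) hold, and
$\limsup_n\loss(\pi_n)\ge R_k-O(\zeta)$. Since
$R_k=\delta\sum_{j<k}(2\gamma)^j$, it remains to let $\zeta\downarrow0$ and
$\delta\uparrow2\epsilon$.
\end{proof}

The \emph{greedy actor} always selects an action with the smallest current critic
value. It is asynchronous approximate policy iteration.

\begin{proposition}\label{prop:greedy}
On two-action MDPs without noise or delays, the greedy actor has gain at most
$2^{d+1}H^2$.
\end{proposition}
\begin{proof}
Fix $\delta>2\epsilon$, and write $J_n,Q_n$ for the values of $\pi_n$. From some
time on, the policies are deterministic and each selected action is within $\delta$
of minimizing $Q_n(i,\cdot)$. Then $Q_n(i,\pi_{n+1}(i))\le J_n(i)+\delta$ at every
state, and \eqref{eq:QJ} gives $J_{n+1}\le J_n+H\delta$. There are $2^d$
deterministic policies. Deleting loops from the sequence of policies shows that
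$J_t\le J_s+(2^d-1)H\delta$ for all large $s\le t$.

Let $s<t$ be the last activation of agent $i$ before $t$, and let $u$ be the action
selected then. We have
\[
J_t(i)=Q_t(i,u)\le Q_s(i,u_i^*)+\delta+\gamma(2^d-1)H\delta
\le J^*(i)+\gamma\loss(\pi_s)+2^dH\delta .
\]
By (A3), $s\to\infty$ with $t$. Hence $\limsup_t\loss(\pi_t)\le2^dH^2\delta$.
\end{proof}

For $d\ge21$, Theorem~\ref{thm:lower} gives A2PG a gain of order at least $H^3$. As
$\gamma\to1$, A2PG is thus worse than the greedy actor by an unbounded factor. We
can now combine the bounds.

\begin{corollary}\label{cor}
On two-action MDPs, the gain of either form of A2PG satisfies the following.
\begin{enumerate}
\item If $\gamma<1/2$, then $K(d,\gamma)\le2/(1-2\gamma)$, and $K(d,\gamma)$ tends
to this value as $d\to\infty$.
\item If $\gamma=1/2$, then $d-2\le K(d,\gamma)\le4d$.
\item For each fixed $\gamma>1/2$, $K(d,\gamma)$ grows exponentially in $d$.
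\item There is an absolute constant $c>0$ such that
$H^{cd}\le K(d,\gamma)\le2dH^d$ for all $d\ge1$ and $2/3\le\gamma<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{thm:upper} and \ref{thm:all} give everything except the lower bound
in the last statement. For it, first let $d\ge15$. If $H\ge729^2$, then
$\gamma^5H/96\ge\sqrt H$, and Theorem~\ref{thm:lower} applies. If $H<729^2$, use
Theorem~\ref{thm:all} with $2\gamma\ge4/3$. For $d<15$ it is enough that $K\ge2H$. To
see this, take an absorbing state whose actions cost $0$ and $\delta<2\epsilon$, with
a bias that reverses their order. The loss converges to $H\delta$.
\end{proof}

\section{Summary and conclusions}\label{sec:end}
Tabular A2PG needs no condition on relative update frequencies in order to converge.
Under (A1)--(A5) its limiting loss is at most a constant times the bias of the
critic. Balance does control the size of that constant. For the natural gradient it
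is at most $2H^2$ with balanced clocks. With arbitrary clocks, two actions and
$\gamma\ge2/3$, its worst case is $H^{\Theta(d)}$. Value iteration and policy
gradient therefore respond very differently to the same asynchrony, although their
recursions have the same form.

Our lower bounds are worst-case statements that use carefully ordered bursts of
updates. They do not describe typical random schedules. The upper bound treats the
critic as given, so it does not cover a learned critic that falls behind the policy.
Two quantitative questions remain open. For two actions and fixed $d\ge15$, we have
located the exponent of $H$ only between $\lfloor d/3\rfloor-4$ and $d$. For larger
action sets, we do not know the correct dependence of the gain on $m$.

\end{document}
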